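# From Unlabeled Data to Optimal Priors for Majority Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

MinCq builds a majority vote by minimizing the C-bound over quasi-uniform posteriors, a restriction adopted because the KL-divergence regularized poorly. We ask whether quasi-uniformity is intrinsically the better regularizer, and show that it is not. For any bounded voters, input distribution, sample size $m$ and margin scale $\mu$, a convex program that uses no labels produces a prior and a number $d$. With this prior, KL-regularization has excess C-bound at most $(2d+\mu^{-2})/m$ over the best quasi-uniform vote, whatever the law of the labels. No algorithm can guarantee less than $(d-6)/(120m)$. In contrast, MinCq and the uniform prior can each lose a power of $m$, even when their parameters are tuned by an oracle.

## 1. Introduction

In this paper, we compare two ways of regularizing the C-bound of Lacasse et al. (2007). The first penalizes the KL-divergence from a prior. The second restricts the posterior to be quasi-uniform, and gives the MinCq algorithm of Laviolette, Marchand & Roy (2011); see also Germain et al. (2015). Laviolette et al. report, with some surprise, that the first approach failed where the second succeeded. Viallard et al. (2021) later minimized C-bounds containing a KL term directly. We know of no result that says which regularizer needs fewer labels.

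Our answer uses the observation behind TMinCq, the transductive version of MinCq: the second moments of the voters require no labels. We compute a prior from these moments, and call the resulting algorithm PriorCq. Up to a universal factor and an additive $O(1/(\mu^2m))$, it competes with quasi-uniform votes as well as any algorithm can (Theorem 5). This holds *for each set of voters and each input distribution*, with no assumption on the labels.

The closest results come from Gaussian regression. Donoho et al. (1990) show that linear estimators are minimax within a constant on a box, for an orthogonal design. Juditsky & Nemirovski (2018) allow any design and lose a logarithmic factor. Neykov (2025) treats certain type-2 bodies, up to polylogarithmic factors. All of them assume that the regression function lies in the comparison class. Without that assumption the rates can change (Rakhlin et al., 2017), and we will see that here they change by a power of $m$. The sharp agnostic rates that we know, such as those of Shamir (2015) for Euclidean balls, concern the worst input distribution.

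Finally, we show that the uniform prior can be polynomially worse than MinCq, which is consistent with the reported failure. The reverse can also happen.

## 2. Basic definitions and notation

The training set $S$ consists of $m$ iid examples $(x_t,y_t)$ from a distribution $D$ on $\mathcal X\times\{-1,1\}$. We write $D_{\mathcal X}$ for its marginal and $g(x)=\mathbf E[y\mid x]$. Norms and inner products of functions are those of $L^2(D_{\mathcal X})$.

The voters are $h_1,\dots,h_n:\mathcal X\to[-1,1]$ and their negations. Repetitions are allowed, and some voter is nonzero in $L^2$. A posterior $Q$ gives the vote $f_Q=\sum_i\theta_ih_i$, where $\theta_i=Q(h_i)-Q(-h_i)$. It is *quasi-uniform* if $Q(h_i)+Q(-h_i)=1/n$ for all $i$. The quasi-uniform votes form the set
$$Z=\Big\{\sum_i\theta_ih_i:\ |\theta_i|\le 1/n\Big\}.$$
Let $\mathbf M_{ij}=\langle h_i,h_j\rangle$ and $\hat m_i=\frac1m\sum_ty_th_i(x_t)$. The margin of $f_Q$ has true mean $\langle f_Q,g\rangle$, empirical mean $\theta^T\hat m$, and true second moment $\theta^T\mathbf M\theta$.

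The C-bound of a function $f$ is
$$C(f)=1-\frac{\langle f,g\rangle_+^2}{\|f\|^2}=\min_{t\ge0}\mathbf E\,(y-tf(x))^2=1-\|g\|^2+\min_{t\ge0}\|tf-g\|^2,\tag{1}$$
with $C(0)=1$. It bounds the risk of $\operatorname{sgn}f$. The least-squares expression is the familiar parametric form of Cantelli's inequality.

MinCq minimizes $\|f\|^2_{L^2(\nu)}$ over the $f\in Z$ with a prescribed positive empirical margin, where $\nu$ is the empirical input distribution. For TMinCq we take $\nu=D_{\mathcal X}$. The constraints are linear, so each solution also minimizes
$$\|f\|_{L^2(\nu)}^2-\frac{2\tau}m\sum_ty_tf(x_t)\quad\text{over }f\in Z\tag{2}$$
for some multiplier $\tau$. Comparison with $f=0$ shows that $\tau>0$ almost surely.

Our benchmark is (2) solved with the true moments and $\tau=\mu\in(0,1]$:
$$C^*_\mu=\min_{f\in Z}\mathbf E\,\big(1-yf(x)/\mu\big)^2 .$$
Its minimizer is a quasi-uniform vote with C-bound at most $C^*_\mu$. Conversely, $C^*_\mu\le C(f)$ for every $f\in Z$ with true margin at least $\mu$, since the optimal $t$ in (1) is then at most $1/\mu$.

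The *excess* of an algorithm with output $\hat f$ is
$$\mathcal E=\sup_{g:\mathcal X\to[-1,1]}\big(\mathbf E\,C(\hat f)-C^*_\mu\big),$$
where $D_{\mathcal X}$ is held fixed. Let $\mathcal E^*$ be its infimum over all algorithms. These may be randomized, may know $D_{\mathcal X}$, and may output any function in $L^2$.

## 3. KL-regularization, an upper bound for every prior

Consider a prior with $P(h_i)=P(-h_i)=P_i/2>0$, and parameters $\beta,\tau>0$. The KL counterpart of (2) is the following.

> **Program 1:** *a KL-regularized vote*
>
> Minimize $\ \theta^T\mathbf M\theta-2\tau\,\theta^T\hat m+\beta\,\mathrm{KL}(Q\|P)\ $ over all posteriors $Q$.

By convexity, its solution is characterized by
$$\theta_i=\frac{P_i\sinh z_i}{\sum_jP_j\cosh z_j},\qquad z=\frac2\beta(\tau\hat m-\mathbf M\theta).\tag{3}$$
The implicit function theorem gives, uniformly over $\hat m\in[-1,1]^n$,
$$\theta/\tau=\Big(\mathbf M+\tfrac\beta2\operatorname{diag}(1/P_i)\Big)^{-1}\hat m+O(\tau).\tag{4}$$
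The C-bound ignores positive factors. We therefore define the output for $\tau=0$ to be a vote proportional to the limit in (4).

We parametrize $(P,\beta)$ by $\lambda\in(0,\infty)^n$, through $\beta/(2P_i)=(\mu n)^2\lambda_i$. Put
$$a_i=\frac{h_i}{\mu n},\qquad Aw=\sum_iw_ia_i,\qquad N(w)=\|Aw\|^2+\sum_i\lambda_iw_i^2,$$
so that $Z/\mu=A[-1,1]^n$. On the span $\mathcal F\subset L^2$ of the voters, define
$$B=\sum_i\frac{a_i\otimes a_i}{\lambda_i},\qquad T=B(I+B)^{-1},\qquad d(\lambda)=\operatorname{tr}T^2 .$$
We extend $T$ by zero on $\mathcal F^\perp$. With $\Lambda=\operatorname{diag}\lambda$, we have $T=A(A^*A+\Lambda)^{-1}A^*$. Hence
$$\max_{w\in\mathbb R^n}\ 2\langle Aw,u\rangle-N(w)=\langle u,Tu\rangle,\quad\text{attained with }Aw=Tu.\tag{5}$$

Choose $\varphi(x)\in\mathcal F$ such that $f(x)=\langle f,\varphi(x)\rangle$ for all $f\in\mathcal F$, outside one null set. Then $\mathbf E\,\varphi\otimes\varphi=I$. The kernel $T(x,x')=\langle\varphi(x),T\varphi(x')\rangle$ has mean square $d(\lambda)$ under $D_{\mathcal X}^2$.

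**Proposition 1.** *For every $\lambda$, Program 1 with $\tau=0$ has excess at most*
$$\rho(\lambda)=\sum_i\lambda_i+\frac{d(\lambda)}m .$$
*As $\tau\downarrow0$ with the other parameters fixed, its excess is at most $\rho(\lambda)+O(\tau)$.*

*Proof.* The limit in (4) is the vote $T\hat g$, where $\hat g=\frac1m\sum_ty_t\varphi(x_t)$. Its mean is $Tg$, and $\operatorname{Cov}\hat g\preceq I/m$. Thus
$$\mathbf E\|T\hat g-g\|^2\le\|Tg-g\|^2+d(\lambda)/m .$$
By (5), $\|Tg-g\|^2\le\|Aw-g\|^2+\sum_i\lambda_i$ for every $w\in[-1,1]^n$. The first claim now follows from (1), and the second from the uniformity in (4). □

## 4. From the upper bound to the PriorCq algorithm

Two obstacles separate Proposition 1 from an optimal algorithm.

**Problem 1:** the function $d(\lambda)$ is not convex, so it is unclear how to compute a good prior.

**Problem 2:** the proof replaces the cube of weights by an enclosing ellipsoid. An algorithm that uses the cube itself might do much better.

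One program resolves both. Fix $\eta>0$ and let
$$F(b)=\ln(1+b)-\frac b{1+b},\qquad\text{so that}\qquad F'(b)=\frac b{(1+b)^2},\qquad F'(B)B=T^2.$$

> **Program 2:** *a label-free prior*
>
> Minimize $\ \sum_i\lambda_i+\frac1m\operatorname{tr}F(B)-\frac\eta n\sum_i\ln\lambda_i\ $ over $\lambda\in(0,\infty)^n$.

The eigenvalues of $B$ are the nonzero eigenvalues of $\Lambda^{-1/2}\mathbf M\Lambda^{-1/2}/(\mu n)^2$. The program therefore depends on $D$ only through $\mathbf M$.

**Proposition 2.** *Program 2 is strictly convex in $(\ln\lambda_i)$ and has a unique solution. There, with $d=d(\lambda)$,*
$$\lambda_i=\frac\eta n+\frac{\langle a_i,F'(B)a_i\rangle}{m\lambda_i},\qquad\sum_i\lambda_i=\eta+\frac dm .\tag{6}$$
*Moreover, $d\le\min\{\operatorname{rank}\mathbf M,\ \sqrt m/(2\mu)\}$.*

*Proof.* The function $F$ is increasing, $F(0)=0$, and $t\mapsto F(e^t)$ is convex. For such a function, singular values satisfy (Horn & Johnson, 1991, Theorem 3.3.14)
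$$\sum_jF(s_j(XY^*))\le\sum_jF(s_j(X)s_j(Y))\le\tfrac12\operatorname{tr}F(XX^*)+\tfrac12\operatorname{tr}F(YY^*).$$
Taking $X=A\Lambda_1^{-1/2}$ and $Y=A\Lambda_2^{-1/2}$ shows that $\operatorname{tr}F(B)$ is convex in $\ln\lambda$. It is also nonnegative. The rest of the objective is strictly convex and coercive.

Stationarity gives the first equation in (6), and summing over $i$ gives the second. Since $F'\le1/4$, the first implies $\lambda_i\le\eta/n+\|a_i\|/(2\sqrt m)$. Summing yields $d/m\le1/(2\mu\sqrt m)$. The rank bound follows from $T\preceq I$. □

**Definition 3 (the PriorCq algorithm).** *Solve Program 2. Then solve Program 1 with the resulting $(P,\beta)$ and $\tau=0$. Unless stated otherwise, take $\eta=1/(\mu^2m)$.*

For the rest of this section, $\lambda$ solves Program 2. The next lemma settles Problem 2. It shows that, for a suitable random target, restricting (5) to the cube costs a factor of at most three. Define
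$$\Psi(u)=\max_{w\in[-1,1]^n}\ 2\langle Aw,u\rangle-N(w),$$
and let $w(u)$ be the maximizer. Since $tw(u)$ is feasible for $0\le t\le1$, the derivative in $t$ at $t=1$ is nonnegative. This gives
$$\Psi(u)\ge\langle Aw(u),u\rangle\ge N(w(u)).\tag{7}$$

**Lemma 4.** *If $0<s\le1/m$ and $G$ is a centered Gaussian element of $\mathcal F$ with covariance $sT$, then $\mathbf E\,\Psi(G)\ge sd/3$.*

*Proof.* We have $\Psi(cu)\ge c^2\Psi(u)$ for $0\le c\le1$, so we may assume $s=1/m$. For $u\in\mathcal F$, put
$$J=\{i:|w_i(u)|=1\},\qquad B'=\sum_{i\notin J}\frac{a_i\otimes a_i}{\lambda_i},\qquad T'=B'(I+B')^{-1}.$$
We split $d$ between the saturated voters and the others:
$$d=\operatorname{tr}\big[F'(B)(B-B')\big]+\operatorname{tr}\big[F'(B)B'\big].\tag{8}$$
By (6) and (7), the first term is at most $m\sum_{i\in J}\lambda_i\le m\Psi(u)$.

For the second term, write $B'=T'+B'T'$, a sum of two positive semi-definite operators. Since $B'\preceq B$, we have
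$$F'(B)\preceq T,\qquad F'(B)\preceq(I+B)^{-1}\preceq(I+B')^{-1},\qquad T'\preceq T.$$
Consequently,
$$\operatorname{tr}[F'(B)B']\le\operatorname{tr}(TT')+\operatorname{tr}(T'^2)\le2\operatorname{tr}(TT').$$

The map $u\mapsto w(u)$ is Lipschitz, because it is a linear map followed by projection onto the cube in the norm $\sqrt N$. Fix $J$ and the signs $(w_i)_{i\in J}$. On the corresponding set of $u$, the remaining coordinates solve an unconstrained problem. Thus $Aw(u)=c+T'(u-c)$ there, where $c=\sum_{i\in J}w_ia_i$.

There are finitely many such sets, so the derivative of $u\mapsto Aw(u)$ is $T'$ almost everywhere. As $G$ has a density on $\mathcal F$, Gaussian integration by parts and (7) give
$$\mathbf E\operatorname{tr}(TT')=m\,\mathbf E\langle Aw(G),G\rangle\le m\,\mathbf E\,\Psi(G).$$
Taking expectations in (8) yields $d\le3m\,\mathbf E\,\Psi(G)$. □

**Theorem 5.** *For any voters, $D_{\mathcal X}$, $m$, $\mu$ and $\eta$, let $\kappa=\max\{m,\operatorname{ess\,sup}_xT(x,x)\}$. Then*
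$$\frac{d-6}{120\,\kappa}\ \le\ \mathcal E^*\ \le\ \mathcal E(\mathrm{PriorCq})\ \le\ \rho(\lambda)=\frac{2d}m+\eta .$$

*Proof.* The upper bound follows from Proposition 1 and (6).

For the lower bound, we draw the labeling law at random. Let $s=1/(20\kappa)$ and take $G$ as in Lemma 4, so that $\operatorname{Var}G(x)\le1/20$. Set
$$\tilde y_t=G(x_t)+\zeta_t,\qquad y_t=\operatorname{sgn}\tilde y_t,$$
where the $\zeta_t$ are independent centered Gaussians of variance $2/\pi$. Then $g=\psi\circ G$, where $\psi$ is odd and $\psi'(z)=e^{-\pi z^2/4}$. We compare what the learner and the benchmark gain over the trivial C-bound of 1.

*The learner gains little.* Let $\mathcal O$ consist of the pairs $(x_t,\tilde y_t)$ and the learner's random bits. Given $\mathcal O$, the output $\hat f$ is fixed, and $G$ is Gaussian with some mean $\bar G$ and covariance at most $sI$.

Since $\psi$ is odd and 1-Lipschitz, $|\mathbf E[g(x)\mid\mathcal O]|\le|\bar G(x)|$. For any unit vector $e\in L^2$, the map $G\mapsto\langle e,\psi\circ G\rangle$ is 1-Lipschitz. Its conditional variance is thus at most $s$, by the Gaussian Poincaré inequality. Taking $e=\hat f/\|\hat f\|$ when $\hat f\ne0$, we obtain
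$$\mathbf E[1-C(\hat f)]\le\mathbf E\|\bar G\|^2+s .$$
Put $k_x=(sT(x,x_t))_t$ and $K=(sT(x_t,x_{t'}))_{t,t'}$. Gaussian conditioning gives
$$\mathbf E[\bar G(x)^2\mid x_1,\dots,x_m]=k_x^T\big(K+\tfrac2\pi I\big)^{-1}k_x\le\tfrac\pi2\,s^2\sum_tT(x,x_t)^2 .$$
Averaging over all inputs and using $sm\le1/20$,
$$\mathbf E[1-C(\hat f)]\le\tfrac\pi{40}\,sd+s.\tag{9}$$

*The benchmark gains more.* Write $g=G-r$, where $r=\chi\circ G$ and $\chi(z)=z-\psi(z)$. The function $\chi$ is odd and $0\le\chi'(z)\le\pi z^2/4$. Hence
$$\mathbf E\,\chi'(G(x))^2\le\frac{3\pi^2}{16\cdot 400}\le\frac1{200}.$$
For centered jointly Gaussian $U,U'$, and a copy $U''$ of $U'$ independent of both, Gaussian interpolation gives
$$\operatorname{Cov}(\chi(U),\chi(U'))=\operatorname{Cov}(U,U')\int_0^1\mathbf E\,\chi'(U)\,\chi'\big(tU'+\sqrt{1-t^2}\,U''\big)\,dt .$$
By Cauchy–Schwarz, $|\mathbf E\,r(x)r(x')|\le s|T(x,x')|/200$. Integrating against $T(x,x')$ yields
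$$\mathbf E\langle r,Tr\rangle\le sd/200 .$$

Let $w=w(G)$. Applying (5) to $u=8r$ gives $2\langle Aw,r\rangle\le N(w)/8+8\langle r,Tr\rangle$. Together with (7), this implies
$$1-C^*_\mu\ \ge\ 2\langle Aw,g\rangle-N(w)\ \ge\ \tfrac78\Psi(G)-8\langle r,Tr\rangle .$$
By Lemma 4,
$$\mathbf E[1-C^*_\mu]\ge\big(\tfrac7{24}-\tfrac1{25}\big)sd.\tag{10}$$

Since $\frac7{24}-\frac1{25}-\frac\pi{40}>\frac16$, subtracting (9) from (10) shows that the average excess is at least $s(d/6-1)$. The supremum over $g$ is at least this average. □

**Corollary 6.** *With $\eta=1/(\mu^2m)$, we have $\kappa=m$ and*
$$\mathcal E(\mathrm{PriorCq})\le\rho(\lambda)\le240\,\mathcal E^*+\frac{13}{\mu^2m}.$$
*If $D_{\mathcal X}$ is uniform on a pool $V$ with $|V|\ge m$, then taking $\eta=1/m$ gives, for every $\mu$,*
$$\mathcal E(\mathrm{PriorCq})\le240\,\frac{|V|}m\,\mathcal E^*+\frac{13}m .$$

*Proof.* Since $T\preceq B$ and $\lambda_i\ge\eta/n$, we have $T(x,x)\le\sum_ia_i(x)^2/\lambda_i\le1/(\mu^2\eta)$. On a pool, we also have $T(x,x)\le\|\varphi(x)\|^2\le|V|$. Now apply Theorem 5. □

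Theorem 5 cannot be obtained from lower bounds that assume $g\in Z/\mu$. To see this, take $\mu=1$ and $n=m$ orthonormal voters. If $g\in Z$, every output has excess at most $\|g\|^2\le1/m$. Yet symmetry and (6) give $d(d+2)^2=m$, so $\mathcal E^*$ is of order $m^{-2/3}$.

Several tools used above are classical. Enclosing a cube in an optimized ellipsoid underlies Pietsch's factorization theorem and the estimator of Juditsky & Nemirovski (2018). Lower bounds by Gaussian priors go back to Pinsker (1980). Meyer & Woodroofe (2000) apply integration by parts to polyhedral projections. The new step is the choice of $F$. It makes (8) available, so the Gaussian target need not lie in the comparison class and no union bound over voters is required.

## 5. Two extensions

The matrix $\mathbf M$ need not be known exactly. A number of unlabeled examples independent of $n$ is enough.

**Proposition 7.** *Run PriorCq with $\mathbf M$ replaced by its empirical value $\hat{\mathbf M}$ on at least $m^3$ iid inputs independent of $S$. Its excess is at most a universal constant times $\mathcal E^*+1/(\mu^2m)$.*

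*Proof.* Hats denote quantities computed from $\hat{\mathbf M}$. For either penalty $\lambda$ or $\hat\lambda$, let $H=\Lambda^{-1/2}\mathbf M\Lambda^{-1/2}/(\mu n)^2$, and define $\hat H$ with the same penalty. Both penalties have entries at least $\eta/n$. Thus
$$\|\hat H-H\|_F\le\frac mn\|\hat{\mathbf M}-\mathbf M\|_F .$$
The right side has mean square at most $1/m$. It is therefore at most $1/2$ outside an event of probability $4/m$, which contributes at most $4/m$ to the excess. Off that event, the resolvent identity gives $|\sqrt{\hat d}-\sqrt d|\le1/2$. So $\rho\le2\hat\rho+1/m$ and $\hat\rho\le2\rho+1/m$ at both penalties.

Now use $\hat\lambda$ and the coordinates $v=\hat\Lambda^{1/2}w$. The squared loss is $1-2v^Tb+v^THv$, and the output is $(I+\hat H)^{-1}\hat b$. Here $\hat b=\hat\Lambda^{-1/2}\hat m/(\mu n)$ has mean $b$ and covariance at most $H/m$.

The mean output minimizes $1-2v^Tb+v^T(I+\hat H)v$, and $H\preceq I+\hat H\preceq H+\frac32I$. Its loss is thus at most $C^*_\mu+\frac32\sum_i\hat\lambda_i$. Since $I+\hat H\succeq(I+H)/2$, the variance adds at most
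$$\tfrac1m\|H^{1/2}(I+\hat H)^{-1}H^{1/2}\|_F^2\le4d(\hat\lambda)/m .$$
The conditional excess is therefore at most $4\rho(\hat\lambda)$.

Corollary 6 and Proposition 1, applied to the empirical marginal, give $\hat\rho(\hat\lambda)\le240\hat\rho(\lambda)+13\eta$. Hence $\rho(\hat\lambda)=O(\rho(\lambda)+\eta)$. Corollary 6 for $D_{\mathcal X}$ finishes the proof. □

The cube can also be replaced by other constraints, including the normalized $\ell_p$ balls with $p\ge2$. We use the hardest-rectangle idea of Donoho et al. (1990).

**Proposition 8.** *Let $W\subset\{w:\sum_iw_i^2\le n\}$ be compact with nonempty interior. Suppose that $W$ is closed under changing signs and shrinking coordinates, and that $W^2=\{(w_i^2):w\in W\}$ is convex. Replace the cube by $W$ in the benchmark. Replace $\sum_i\lambda_i$ by $\Phi(\lambda)=\max_{v\in W^2}\lambda^Tv$ in Program 2 and in $\rho$. Then Theorem 5 and Corollary 6 still hold.*

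*Proof.* The proof of Proposition 1 is unchanged. At the solution of Program 2, stationarity provides a subgradient $v\in W^2$ with $\lambda^Tv=\Phi(\lambda)$ and
$$\lambda_iv_i=\frac\eta n+\frac{\langle a_i,F'(B)a_i\rangle}{m\lambda_i}.$$
Thus $\Phi(\lambda)=\eta+d/m$. The box $\{|w_i|\le\sqrt{v_i}\}$ lies in $W$. Lemma 4 and the lower bound apply to this box, with $\sum_{i\in J}\lambda_iv_i$ in place of $\sum_{i\in J}\lambda_i$. Finally, $1/\lambda_i\le nv_i/\eta$ and $\sum_iv_i\le n$ give $T(x,x)\le1/(\mu^2\eta)$. □

## 6. Comparisons

We now show that neither the uniform prior nor MinCq satisfies Corollary 6. In both examples $\mu=1$ and $\mathcal E^*=O(1/m)$, so PriorCq has excess $O(1/m)$. The hard labelings have $g\in Z$, and then (1) gives
$$C(f)-C^*_1=\min_{t\ge0}\|tf-g\|^2.\tag{11}$$

**Proposition 9.** *For $m=k^8$ with $k$ large, there are voters and a marginal with the following properties. MinCq and TMinCq, in the form (2) with $\tau=1$, have excess $O(1/m)$. For one labeling law, with probability at least $0.9$, Program 1 with the uniform prior has $C(\hat f)-C^*_1\ge m^{-3/4}/10$ for all $\beta>0$ and $\tau\ge0$.*

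*Proof.* Give mass $1/2$ to a point $q$ and spread the rest uniformly on $X_1=\{-1,1\}^{k^2}$. Let $\ell=k^{-3}$. The voters are $k^6$ copies of $\ell\mathbf 1_q$ and the $k^2$ coordinates of $X_1$, extended by zero at $q$.

Problem (2) separates over $q$ and $X_1$. At $q$, it clips to an interval an estimate of $g(q)$ with mean squared error $O(1/m)$. The excess squared loss of the clipped value is at most the squared error of that estimate. On $X_1$, the bounds on the weights sum to at most $k^{-4}=m^{-1/2}$. Each empirical moment has mean absolute error at most $m^{-1/2}$. The expected uniform error of the criterion is therefore at most $3/m$. This proves the first claim.

Now take $g=(\ell/2)\mathbf 1_q$. By (3), all copies receive the same weight $\theta_0$, and $(\mathbf M\theta)_i=\theta_i/2$ for every voter. Hence, for some $c>0$ common to all voters,
$$\tau\hat m_i=\theta_i/2+(\beta/2)\operatorname{arsinh}(\theta_i/c).$$
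The right side is odd, increasing, and concave for $\theta_i>0$. So $\theta_i/\hat m_i$ is positive and nondecreasing in $|\hat m_i|$. For $\tau=0$ this ratio is constant.

Index the coordinate voters by $j$, and let $\hat m_0$ be the empirical margin of a copy. Then
$$\frac{\|\hat f\mathbf 1_{X_1}\|^2}{\|\hat f\mathbf 1_q\|^2}=\frac{\sum_j\theta_j^2}{k^6\theta_0^2}\ge\frac{\sum_j\hat m_j^2-k^2\hat m_0^2}{k^6\hat m_0^2}.$$
By Chebyshev's inequality, $k^6\hat m_0\to1/4$ and $k^6\sum_j\hat m_j^2\to1/2$ in probability. The right side thus tends to $8$, and it does not depend on $\beta$ or $\tau$. By (11), the excess is at least $(8/9-o(1))\|g\|^2=(1/9-o(1))\,m^{-3/4}$. □

Least squares on a fixed ellipsoid is known to be suboptimal (Zhang, 2013). The next example must also defeat the tuning of the margin and the scale invariance of the C-bound.

**Proposition 10.** *For $m=k^{14}$ with $k$ large, there are voters and a marginal with the following properties. Program 1 with the uniform prior, $\tau=0$ and a suitable $\beta$ has excess at most $4/m$. For one labeling law, with probability at least $0.9$, MinCq has $C(\hat f)-C^*_1\ge10^{-7}m^{-5/7}$ for every value of its margin parameter. The same holds for TMinCq.*

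*Proof.* Give mass $1/4$ to each of two points $p,q$ and two sets $X_1,X_2$, uniformly within each set. Take $|X_1|=m^3$, $|X_2|=k^4$ and $\ell=k^{-5}$. The voters form three blocks of equal size, with equal multiplicities within each block:

- the function $\mathbf 1_p$;
- the functions $\ell\mathbf 1_q+r$, where $r$ ranges over $\{-1,1\}^{X_1}$ and vanishes elsewhere;
- the functions $k^{-4}\mathbf 1_x$, for $x\in X_2$.

For $\lambda_i=1/(mn)$, the operator $B$ is diagonal in the point indicators. Its eigenvalues are $1/(12m^2)$ on $X_1$ and $1/(12k^2)$ on $X_2$. Thus $d(\lambda)\le3$, and Proposition 1 gives the first claim.

Take $g=(\mathbf 1_p+\ell\mathbf 1_q)/3\in Z$. Let $Y_x$ be the sum of the labels observed at $x$, and let $c_x=m\nu(x)$. For large $k$, the following all hold with probability at least $0.9$:

1. $Y_p/c_p\in[1/4,1]$ and $|Y_q|\le m\ell$.
2. At least $m/5$ examples fall in $X_1$, all at distinct points. In particular, $c_x\le1$ on $X_1$.
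3. At least half of the $x\in X_2$ have $|Y_x|/c_x\ge\ell/120$.

The first two follow from Chebyshev's inequality and a union bound over pairs. For the third, $Y_x/(2\ell c_x)$ is asymptotically standard normal. Each $x$ therefore fails with probability below $1/250$, and Markov's inequality applies.

By (2), any output is proportional to a minimizer $f$ of $\sum_x(c_xf(x)^2-2Y_xf(x))$ over $RZ$, for some $R>0$. This problem separates over the blocks. In particular,
$$\min\{R/3,1/4\}\le f(p)\le1 .$$
Suppose that $\|tf-g\|^2<10^{-7}\ell^2$ for some $t\ge0$. Evaluating at $p$ and $q$ gives
$$t\ge1/4,\qquad \ell/2\le f(q)/f(p)\le2\ell.\tag{12}$$

*Case $R>k^3/40$.* On $X_2$, $f(x)$ is $Y_x/c_x$ clipped at $\pm Rk^{-8}/3$. Hence $|f|\ge\ell/120$ on half of $X_2$. This gives $\|tf-g\|^2\ge\frac1{16}\cdot\frac18(\ell/120)^2>10^{-7}\ell^2$, a contradiction.

*Case $R\le k^3/40$.* Let $w(r)\in[-1,1]$ be the average normalized weight of the copies of $\ell\mathbf 1_q+r$. For uniform $r$,
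$$f(q)=\tfrac{R\ell}3\,\mathbf E_rw(r),\qquad f(x)=\tfrac R3\,\mathbf E_rw(r)r(x)\quad(x\in X_1).$$
The derivative of the criterion in $w(r)$ is a positive multiple of $\alpha+\gamma(r)$, where
$$\alpha=\ell(c_qf(q)-Y_q),\qquad\gamma(r)=\sum_{x\in X_1}r(x)(c_xf(x)-Y_x).$$
By (12), $|\alpha|\le3m\ell^2=3k^4$. If $|\gamma(r)|>3k^4$, then $w(r)$ and $w(-r)$ saturate with opposite signs. They cancel in $f(q)$.

The sum $\sum_{X_1}r(x)Y_x$ consists of at least $m/5$ independent signs. It lies in $[-4k^4,4k^4]$ with probability at most $(4k^4+1)/\sqrt{m/5}\le12k^{-3}$. Bessel's inequality gives $\sum_{X_1}f(x)^2\le(R/3)^2$. By the fourth moment bound for sums of signs,
$$\Pr_r\Big(\Big|\sum_{X_1}r(x)c_xf(x)\Big|>k^4\Big)\le\frac{3(R/3)^4}{k^{16}}\le k^{-4}.$$
Thus $\Pr_r(|\gamma(r)|\le3k^4)\le13k^{-3}$, and
$$\frac{|f(q)|}{f(p)}\le13k^{-3}\ell\,\max\{1,4R/3\}<\frac\ell2 .$$
This contradicts (12). Since $\ell^2=m^{-5/7}$, the claim follows from (11). □

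## 7. Conclusion

For any set of voters and any input distribution, one number $d$, computed without labels, gives the minimax excess C-bound against quasi-uniform votes, up to a universal factor and an additive $O(1/(\mu^2m))$. KL-regularization attains this rate with the right prior. Neither the uniform prior nor MinCq does so in general.

These guarantees concern the C-bound. They give upper bounds on the classification risk, but we do not claim optimality for that risk, and we have run no experiments. We do not know how much of the additive term is necessary for large pools, or whether the $m$ training inputs alone suffice to reach the same rate.
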